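# Convergence Time of Affine Projection Algorithms: A Higher Projection Order Can Be Polynomially Slower

Claude

*Autonomous unpublished manuscript*

**Abstract**—The affine projection algorithm (APA) reuses the last $K$ regressors in order to converge faster than NLMS. Analyses based on independence assumptions predict that its speed improves with $K$ and peaks at step size $\mu=1$. This paper determines the convergence time of APA on a true tapped delay line, without those assumptions. The input is any stationary linear process with sub-Gaussian innovations and spectrum between $1$ and $\chi$. The filter length $M$ is large, $K\le M^{1/8}$, and $0<\mu\le1$. Up to a factor $\log^4M$, and constants that depend on $\chi$ and the innovation law, the time needed to halve the worst initial error energy is an explicit function of the first $K$ input correlations. For $\mu=1$, it is $M$ times the squared peak gain of the prediction-error filter. Its largest value over the inputs is $M[(\mu K)^{-1}+(\mu K)^\beta]$, with an explicit exponent $\beta(\chi)\in(0,1)$. Hence, for every $\chi>1$ and every such $K$, there is an input on which APA with $\mu=1$ is slower than NLMS by a factor of order at least $K^\beta/\log^4M$. The step size $\mu=1/K$ is optimal for all these inputs at once, within the same logarithmic factor.

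**Index Terms**—Affine projection algorithm, energy conservation, independence assumption, linear prediction, transient analysis, worst-case analysis.

## I. INTRODUCTION

THE affine projection algorithm (APA) [2] is the standard remedy for the slow convergence of the normalized least mean-squares (NLMS) filter on colored inputs. It corrects an $M$-tap weight vector along the last $K$ regressors instead of the last one. Its relatives include the regularized APA (R-APA) and the partial rank algorithm (PRA) [3], which makes the same correction once every $K$ samples. Two rules guide its design: a larger $K$ gives faster convergence, and $\mu=1$ is the fastest step size.

Both rules rest on simplified data models. Sankaran and Beex [5] obtained them for independent regressors with finitely many orientations. Shin and Sayed [1] gave a unified theory for general input distributions, but their transient analysis treats the weight error as independent of the current projection. Successive projections share $K-1$ regressors, so this is a strong hypothesis. The analyses in [6] and [7] explain the decorrelating action of APA for autoregressive inputs of low order, and the wave theory of [8] treats long LMS filters in the frequency domain. These works leave open how the actual convergence time depends on $K$, $\mu$, and a general input spectrum.

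In this paper, we answer that question, up to a factor $\log^4M$, for long filters with $K\le M^{1/8}$, step sizes $0<\mu\le1$, and sub-Gaussian linear inputs of fixed spectral dynamic range $\chi$. Theorem 1 shows that the convergence time is governed, for each input, by the peak gain of one explicit filter. Theorem 2 shows that its worst value is
$$M\left[(\mu K)^{-1}+(\mu K)^{\beta}\right],\qquad \beta=1-\frac{2x_0}{\pi},\qquad \tan x_0-x_0=\frac{\pi}{\chi-1},$$
where $0<x_0<\pi/2$. Independence theory predicts only the first term. The second term contradicts both design rules, however close $\chi$ is to one.

The mechanism is as follows. Overlapping projections filter the error signal before applying it to the weights. Since the total correction is bounded, the error signal must be small wherever that filter has a large gain. By energy conservation, the weight error then decays slowly at those frequencies.

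We use the energy relation of [1], the shift property of the error vector behind fast APA [4], a dyadic splitting known from Kaczmarz methods [9], and the triangular form of block iterations [10]. For $\mu=1$, maximizing the peak gain is a form of Steklov's problem for orthogonal polynomials [11]–[13]. Denisov [12] discovered power growth for weights bounded above and below, and also presented upper bounds due to Nazarov. Those estimates supply neither the exponent nor the dependence on $\mu$ that Theorem 2 needs, so the required auxiliary bounds are proved here in full.

We use the following notation:

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm; Frobenius norm |
| $\langle\cdot\rangle$ | Average of a periodic function |
| $1_J$, $(x)_+$ | Indicator of $J$; $\max(x,0)$ |
| $j$, $L$ | $\sqrt{-1}$; $\log M$ |
| $c,C,M_0$ | Positive constants depending only on $\chi$ and the innovation law |
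| $x\asymp y$ | $cy\le x\le Cy$ |

Regressors are row vectors, and all other vectors are columns. Constants may change from line to line.

Section II describes the model, and Section III derives the energy relations. Sections IV and V establish the two theorems. Section VI compares the members of the APA family. Three auxiliary results are proved in the appendices.

## II. DATA MODEL AND CONVERGENCE TIME

The data are real and satisfy
$$d(i)=\mathbf u_i\mathbf w^\circ+v(i),\qquad \mathbf u_i=[u(i)\ \cdots\ u(i-M+1)].\tag{1}$$
Let $U_i$ have rows $\mathbf u_i,\dots,\mathbf u_{i-K+1}$, and let $\mathbf d_i$ hold the corresponding samples of $d$. The APA update is
$$\mathbf w_i=\mathbf w_{i-1}+\mu U_i^T(U_iU_i^T)^{-1}(\mathbf d_i-U_i\mathbf w_{i-1}),\qquad i\ge1,\tag{2}$$
with a pseudoinverse when necessary. NLMS is the case $K=1$. Our assumptions are the following.

A.1) *The noise has zero mean and finite variance, and is independent of the input.*

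A.2) *The input is $u(i)=\sum_{k\in\mathbb Z}\gamma_k\xi(i-k)$, where the $\xi(i)$ are i.i.d. and sub-Gaussian, with zero mean and unit variance. Its spectrum $S(\omega)=|\sum_k\gamma_ke^{-jk\omega}|^2$ satisfies $1\le S\le\chi$, for a fixed $\chi>1$.*

A.3) *$M\ge M_0$, $1\le K\le M^{1/8}$, and $0<\mu\le1$.*

Assumption A.2) allows Gaussian, uniform, or binary innovations, and every even measurable spectrum between the two bounds. Write $r(k)=E[u(i)u(i-k)]$, and let $R_m$ be the $m\times m$ matrix $[r(p-q)]$. Then $I\preceq R_m\preceq\chi I$. We abbreviate $R_K$ to $R$.

Let $P_i$ be the orthogonal projector onto the row space of $U_i$, and set
$$\Phi_n=(I-\mu P_n)\cdots(I-\mu P_1).\tag{3}$$
Write $\tilde{\mathbf w}_i=\mathbf w^\circ-\mathbf w_i$. By A.1), the mean-square deviation from a deterministic initial condition is $E\|\Phi_n\tilde{\mathbf w}_0\|^2$ plus a nonnegative term that does not depend on $\tilde{\mathbf w}_0$. We therefore set $v=0$ and define the *convergence time*
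$$T=\min\left\{n:\ E\|\Phi_n\mathbf w\|^2\le\tfrac12\|\mathbf w\|^2\ \text{ for all }\mathbf w\right\}.\tag{4}$$

Put $\nu=1-\mu$ and $\kappa=\min(1,\mu K)$. The filter that governs $T$ is
$$\boxed{H(\omega)=\mu\sum_{p,q=0}^{K-1}(R^{-1})_{pq}\,\nu^q\,e^{j(p-q)\omega}}\tag{5}$$
where $\nu^0=1$. Define
$$h=\max_\omega|H(\omega)|,\qquad \Lambda=\frac{1+h^2}{\kappa}.\tag{6}$$
Since $\|R^{-1}\|\le1$ and $\mu\sum_{q<K}\nu^{2q}\le\kappa$, the Cauchy–Schwarz inequality gives
$$h^2\le\kappa\mu K.\tag{7}$$

## III. ENERGY RELATIONS FOR OVERLAPPING DATA

### A. Regularity of the Input

Scaling the regressors does not change $P_i$. From now on, each $\mathbf u_i$ is divided by $\sqrt M$, while the scalar samples $u(i)$ keep their meaning. For an integer interval $J$, let $X_J$ have rows $\mathbf u_t$, $t\in J$.

*Lemma 1 [Sample Correlations]:* There is a constant $C_1$ such that the following holds with probability at least $1-M^{-5}$. We have $u(t)^2\le CL$ for $|t|\le2M^2$, and every interval $J\subset[-M^2,M^2]$ satisfies
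$$\|X_JX_J^T-R_{|J|}\|\le C\sqrt{|J|L/M}\qquad\text{if }|J|\le\sqrt M,\tag{8}$$
$$\left\|\tfrac{M}{|J|}X_J^TX_J-R_M\right\|\le\tfrac12\qquad\text{if }|J|\ge C_1ML.\tag{9}$$

The proof is in Appendix A. Call such a realization *regular*. With $G_i=U_iU_i^T$, regularity implies
$$\tfrac12I\preceq G_i\preceq2\chi I,\qquad \|G_i^{-1}-R^{-1}\|^2\le\frac{CKL}{M},\qquad \|X_J\|^2\le C\Big(L+\frac{|J|}M\Big).\tag{10}$$
The pathwise estimates below concern a regular realization and times within the range of the lemma.

### B. Energy Conservation

Let $\mathbf e_i=U_i\tilde{\mathbf w}_{i-1}$, with entries numbered from zero, and let $e(i)$ be its top entry. The noise-free energy relation is
$$\|\tilde{\mathbf w}_{i-1}\|^2-\|\tilde{\mathbf w}_i\|^2=\mu(2-\mu)\,\mathbf e_i^TG_i^{-1}\mathbf e_i\asymp\mu\|\mathbf e_i\|^2.\tag{11}$$
Write $\mathcal D(a,b)=\|\tilde{\mathbf w}_a\|^2-\|\tilde{\mathbf w}_b\|^2$ for the energy dissipated over $(a,b]$. Update $i$ has squared length $\mu^2\mathbf e_i^TG_i^{-1}\mathbf e_i\le\mu\mathcal D(i-1,i)$. Hence
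$$\|\tilde{\mathbf w}_a-\tilde{\mathbf w}_b\|^2\le\mu(b-a)\mathcal D(a,b).\tag{12}$$

Because $U_i\tilde{\mathbf w}_i=\nu\mathbf e_i$, successive error vectors obey the shift rule
$$(\mathbf e_{i+1})_{q+1}=\nu\,(\mathbf e_i)_q,\qquad0\le q<K-1.\tag{13}$$
In particular, $(\mathbf e_i)_q=\nu^qe(i-q)$ whenever $i-q\ge1$.

Set $\ell=\min(K,\lceil1/\mu\rceil)$. Then $\kappa\le\mu\ell\le2\kappa$ and $\mu\sum_{q<\ell}\nu^{2q}\asymp\kappa$. Relations (11) and (13) give
$$\kappa\sum_{a<t\le b}e(t)^2\le C\mathcal D(a,b+\ell),\tag{14}$$
$$\mathcal D(0,n)\le C\sum_{t=1}^ne(t)^2+C\|U_1\tilde{\mathbf w}_0\|^2.\tag{15}$$
The last term in (15) accounts for the entries with $i-q\le0$.

For $i>a\ge0$, let $\mathbf o_i^a$ be $\mathbf e_i$ with the entries having $i-q>a$ set to zero. By (13), $\|\mathbf o_{i+1}^a\|\le\nu\|\mathbf o_i^a\|$, and $\mathbf o_i^a=0$ for $i\ge a+K$. Thus $\|\mathbf o_{i+\ell}^a\|\le\frac12\|\mathbf o_i^a\|$. Cauchy–Schwarz and (11) now yield
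$$\mu\sum_{i>a}\|\mathbf o_i^a\|\le2\mu\sum_{a<i\le a+\ell}\|\mathbf e_i\|\le C\,\mathcal D(a,a+\ell)^{1/2}.\tag{16}$$

### C. Filtered Form of the Update

Let $\mathcal H$ be the convolution operator on $\ell^2(\mathbb Z)$ with frequency response $H$. For $J=(a,b]$ with $a\ge0$, put $e_J=1_Je$ and $c_J=\mathcal He_J$. Explicitly,
$$c_J(t)=\mu\sum_{p,q}(R^{-1})_{pq}\,\nu^qe_J(t+p-q).$$
This sequence is supported in $J^+=(a-K,b+K]$.

*Lemma 2 [Filtered Update]:* If $|J|\le2C_1ML$, then
$$\boxed{\|\tilde{\mathbf w}_a-\tilde{\mathbf w}_b-X_{J^+}^Tc_J\|^2\le C\mathcal D(a,b+\ell).}\tag{17}$$

*Proof:* We have $\tilde{\mathbf w}_a-\tilde{\mathbf w}_b=\mu\sum_{i\in J}U_i^TG_i^{-1}\mathbf e_i$. Each regressor occurs in at most $K$ terms. By (10), replacing every $G_i^{-1}$ by $R^{-1}$ causes an error whose squared norm is at most
$$\|X_{J^+}\|^2\,K\,\frac{CKL}{M}\,\mu^2\sum_{i\in J}\|\mathbf e_i\|^2\le\frac{CK^2L^2}{M}\mathcal D(a,b)\le C\mathcal D(a,b).$$
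Let $\bar{\mathbf e}_i$ have entries $\nu^qe_J(i-q)$. Collecting the coefficient of each regressor gives
$$X_{J^+}^Tc_J=\mu\sum_{i>a}U_i^TR^{-1}\bar{\mathbf e}_i.$$
For $i\in J$ we have $\mathbf e_i-\bar{\mathbf e}_i=\mathbf o_i^a$, and for $i>b$ we have $\|\bar{\mathbf e}_i\|\le\|\mathbf o_i^b\|$. Since $\|U_i^TR^{-1}\|\le C$, applying (16) at $a$ and at $b$ finishes the proof. $\square$

## IV. TRANSIENT ANALYSIS OF APA

### A. Upper Bound

Choose a power of two $N\in[C_1ML,2C_1ML)$. For a dyadic interval $J=(a,b]\subset(0,N]$, write $\Delta_J=\tilde{\mathbf w}_a-\tilde{\mathbf w}_b$.

If $|J|<\ell$, then (12) gives $\|\Delta_J\|^2\le2\mathcal D(a,b)$. If $|J|\ge\ell$, then (10), (14), and (17) give
$$\|\Delta_J\|^2\le CLh^2\|e_J\|^2+C\mathcal D(a,b+\ell)\le CL\Lambda\,\mathcal D(a,b+\ell).$$
In the second case, the intervals $(a,b+\ell]$ of a given length cover each time at most twice. For every level $s$, therefore,
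$$\sum_{|J|=2^s}\|\Delta_J\|^2\le CL\Lambda\,\mathcal D(0,2N).\tag{18}$$

For $1\le i\le N$, the binary expansion of $i-1$ splits $(0,i-1]$ into at most $CL$ dyadic intervals $J$. For each of them, $i$ lies in the next interval $J'$ of the same length. Since $\mathbf u_i\tilde{\mathbf w}_0=e(i)+\sum_J\mathbf u_i\Delta_J$, we obtain
$$\sum_{i=1}^N(\mathbf u_i\tilde{\mathbf w}_0)^2\le2\sum_{i=1}^Ne(i)^2+CL\sum_s\sum_{|J|=2^s}\|X_{J'}\|^2\|\Delta_J\|^2\le CL^4\Lambda\,\mathcal D(0,2N).\tag{19}$$
By (9), the left side is at least $N\|\tilde{\mathbf w}_0\|^2/(2M)$. This holds for every $\tilde{\mathbf w}_0$, so
$$\|\Phi_{2N}\|^2\le1-\frac{cN}{M\Lambda L^4}.$$

By stationarity, each successive block of $2N$ updates has this contraction property except with probability $M^{-5}$. Every block is nonexpansive. Among any given number of blocks, Markov's inequality bounds the probability that more than half fail by $2M^{-5}$. Consequently,
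$$E\|\Phi_n\|^2\le2\exp\Big(-\frac{cn}{M\Lambda L^4}\Big)+2M^{-5}\qquad\text{for all }n.\tag{20}$$

### B. Approximate Shift Invariance

A matching lower bound requires an error that stays near the peak frequency of $H$ for many filter lengths. We obtain one from the fact that shifting the taps almost amounts to shifting time.

Assume in this subsection that $h>1$ and $n\le Mh^2$. By (7), we then have $\mu K>1$, $\kappa=1$, and $n\le\mu KM$. Let $\mathcal E$ be the linear map from $\tilde{\mathbf w}_0$ to the sequence $1_{[1,n]}e$. By (14), $\|\mathcal E\|\le C$. Define the cyclic tap shift and the time delay by
$$(Z\mathbf w)_k=w_{(k-1)\bmod M},\qquad (Ve)(t)=e(t-1).$$

*Lemma 3 [Shift Invariance]:* The quantity $\eta=\|\mathcal EZ-V\mathcal E\|_F$ satisfies $\eta\le CK^2L$.

*Proof:* Stack $U_1,\dots,U_n$ into a matrix $Y$, and let $\mathcal G=\operatorname{diag}\{G_i\}$. Let $B$ be block lower triangular, with diagonal blocks $G_i/\mu$ and with blocks $U_iU_k^T$ for $k<i$. The stacked vectors $\lambda_i=\mu G_i^{-1}\mathbf e_i$ solve $B\lambda=Y\tilde{\mathbf w}_0$. Hence
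$$\Phi_n=I-Y^TB^{-1}Y,\qquad B+B^T=(2/\mu-1)\mathcal G+YY^T,\tag{21}$$
and the nonzero rows of $\mathcal E$ are selected rows of $\mu^{-1}\mathcal GB^{-1}Y$.

If $B\lambda=Y\mathbf w$ or $B^T\lambda=Y\mathbf w$, the second identity gives
$$(2/\mu-1)\lambda^T\mathcal G\lambda=2\lambda^TY\mathbf w-\|Y^T\lambda\|^2\le\|\mathbf w\|^2.$$
It also gives $B+B^T\succeq I/(2\mu)$. Therefore
$$\|B^{-1}\|\le4\mu,\qquad\|B^{-1}Y\|^2\le2\mu,\qquad\|Y^TB^{-1}\|^2\le2\mu.\tag{22}$$

Now run the algorithm with the rows $\mathbf u_t'=\mathbf u_{t+1}Z$, and mark its quantities by primes. Up to an orthogonal change of coordinates, this is the original recursion started one step later. Thus (22) holds for it, and $\|\mathcal E'\|\le C$.

The row $\mathbf u_t'$ differs from $\mathbf u_t$ only in its last entry, by $[u(t+1)-u(t-M+1)]/\sqrt M$. Put $\Theta=\mu K^2L\ge1$. Lemma 1 and (10) show that $\|Y'-Y\|_F^2$, $\|Y\|^2$, and $\|Y'\|^2$ are at most $C\Theta$. It follows that $\|Y'Y'^T-YY^T\|_F\le C\Theta$. Discarding blocks does not increase a Frobenius norm, so
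$$\|\mathcal G'-\mathcal G\|_F\le C\Theta,\qquad\|B'-B\|_F\le C\Theta/\mu.$$
By (22), the matrix
$$B'^{-1}Y'-B^{-1}Y=B^{-1}\left[(Y'-Y)-(B'-B)B'^{-1}Y'\right]$$
has Frobenius norm at most $C\sqrt\mu\,\Theta$. Combining these bounds gives
$$\|\mathcal E'-\mathcal E\|_F\le C\Theta/\sqrt\mu\le CK^2L.$$

Finally, the original recursion takes $Z\mathbf w$ to $(I-\mu P_1)Z\mathbf w$ in its first step. Hence $\mathcal EZ$ and $V\mathcal E'(I-\mu Z^TP_1Z)$ agree except in rows $1$ and $n+1$, which have bounded norms. Since $\|P_1\|_F\le\sqrt K$, we get $\|\mathcal EZ-V\mathcal E'\|_F\le C\sqrt K$. The lemma follows. $\square$

### C. Lower Bound

Two bounds hold for every realization. Each update reduces $\|\Phi_i\|_F^2$ by at most $2\mu K$. Also, $\Phi_n$ fixes every vector orthogonal to the $n+K-1$ regressors used. Thus
$$\|\Phi_n\|_F^2\ge M-\min(2\mu Kn,\ n+K).\tag{23}$$
This gives $T\ge cM/\kappa$, which is the desired bound when $h\le1$.

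Suppose now that $h>1$ and $n\le Mh^2$. Extend the real linear maps to complex vectors. The energy estimates remain valid, by adding them for the real and imaginary parts.

Choose $\omega_0$ with $|H(\omega_0)|=h$. Let $m=A_0K$, where $A_0$ is a large integer to be fixed below. The constants $C$ in this subsection do not depend on $A_0$, provided $M$ is large enough. Define
$$f(z)=\frac1m\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)e^{jk\omega_0}z^k,\qquad F=f(Z).$$
The columns of $F$ will serve as initial errors. Direct calculation gives
$$\|F\|\le1,\qquad\frac M{2m}\le\|F\|_F^2\le\frac Mm,\qquad\|(I-e^{j\omega_0}Z)F\|_F\le\frac2m\|F\|_F.\tag{24}$$

We first show that the filtered error is small:
$$\|f(V)\mathcal H\mathcal E\|_F^2\le C(n/m+1).\tag{25}$$
Split $[1,n]$ into consecutive intervals $J$ of length $m$, the last possibly shorter. By (8), $X_{J^+}X_{J^+}^T\succeq\frac12I$. Lemma 2 and $\|\tilde{\mathbf w}_i\|\le\|\tilde{\mathbf w}_0\|$ then imply $\|c_J\|\le C\|\tilde{\mathbf w}_0\|$. In other words,
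$$\|\mathcal H1_J\mathcal E\|\le C,$$
*however large $h$ is.* The squared moduli of the coefficients of $f$ sum to at most $1/m$, so $\|f(V)1_{J^+}\|_F^2\le3$. Hence $\|f(V)\mathcal H1_J\mathcal E\|_F\le C$. Each time index lies in the output supports of at most six of these operators. Summing over $J$ proves (25).

Next, Bernstein's inequality $\max|H'|\le Kh$ gives
$$|H(\omega)-H(\omega_0)|\le2Kh\,|1-e^{j(\omega_0-\omega)}|.$$
By Parseval's identity, it follows that
$$h\|\mathcal EF\|_F\le\|\mathcal H\mathcal EF\|_F+2Kh\,\|(I-e^{j\omega_0}V)\mathcal EF\|_F.\tag{26}$$
Since $Z$ and $V$ are unitary, telescoping gives $\|\mathcal EZ^k-V^k\mathcal E\|_F\le|k|\eta$. Together with (24), this yields
$$\|\mathcal H\mathcal EF\|_F\le\|f(V)\mathcal H\mathcal E\|_F+hm\eta,\qquad\|(I-e^{j\omega_0}V)\mathcal EF\|_F\le\frac Cm\|F\|_F+\eta.$$
Substituting these bounds and (25) into (26), we find
$$\frac{\|\mathcal EF\|_F}{\|F\|_F}\le C\left[\sqrt{\frac{n+m}{Mh^2}}+\frac1{A_0}+\frac{A_0^{3/2}K^{7/2}L}{\sqrt M}\right].\tag{27}$$
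By A.3), the last term in brackets is at most $A_0^{3/2}LM^{-1/16}$.

Summing (15) over the columns of $F$ gives
$$\|F\|_F^2-\|\Phi_nF\|_F^2\le C\|\mathcal EF\|_F^2+CK.$$
Choose $A_0$ large, then $c$ small, and then $M_0$ large. By (24) and (27), every regular realization satisfies
$$\|\Phi_nF\|_F^2\ge0.9\,\|F\|_F^2\qquad\text{for }n\le cMh^2.\tag{28}$$
The matrix $F$ is deterministic, so taking expectations shows that $\lambda_{\max}(E[\Phi_n^T\Phi_n])>\frac12$. Moreover, $\|\Phi_n\|_F\ge\|\Phi_nF\|_F$. Together with (20) and (23), this proves the first main result.

***Theorem 1 [Convergence Time]:*** *Under A.1)–A.3), for every admissible input,*
$$\boxed{c\,M\,\frac{1+h^2}{\min(1,\mu K)}\ \le\ T\ \le\ C\,M\,\frac{1+h^2}{\min(1,\mu K)}\,\log^4M}\tag{29}$$
*where $h$ is the peak gain of the filter (5). In addition, (20) holds, and $E\|\Phi_n\|_F^2\ge cM/K$ for all $n\le cM\Lambda$.* $\square$

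The last assertion covers an isotropic random initial error that is independent of the input. Its mean-square deviation remains above a fraction $c/K$ of the initial value until time $cM\Lambda$.

For $\mu=1$, the theorem has a familiar interpretation. Let $A_{K-1}$ be the monic prediction-error filter of order $K-1$, and let $\sigma^2\in[1,\chi]$ be its error variance. The Yule–Walker equations give $|H|=|A_{K-1}|/\sigma^2$. Since $\max|A_{K-1}|\ge1$, (29) becomes
$$cM\max_\omega|A_{K-1}(e^{j\omega})|^2\le T\le CML^4\max_\omega|A_{K-1}(e^{j\omega})|^2.\tag{30}$$
For an autoregressive input of order below $K$, we have $|A_{K-1}|^2=\sigma^2/S\le\chi$. Such models therefore cannot reveal the slowdown described next.

## V. WORST-CASE PERFORMANCE OF APA

Let $x_0$ and $\beta$ be as in the Introduction, and put
$$\theta=\beta/2\in(0,\tfrac12),\qquad\rho=\cos x_0=\sin\pi\theta.$$

### A. An Input With a Large Peak Gain

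Let $W$ be the $2\pi$-periodic function equal to $\chi$ on $[-x_0,x_0]$ and to $1$ on the rest of $[-\pi,\pi]$. By the equation for $x_0$, its first Fourier coefficients are
$$W_0=\frac{(\chi-1)\tan x_0}\pi,\qquad W_{\pm1}=\rho W_0.$$
Let $\mathcal F_K$ be the Fejér kernel, with Fourier coefficients $(1-|p|/K)_+$. Define
$$S(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}W\big(K(\omega+\pi)-s/2\big)\,\mathcal F_K(\omega-s)\,ds.\tag{31}$$
This function is even and lies between $1$ and $\chi$. It is a smoothed comb spectrum, of the kind produced by echoes spaced $K-\frac12$ samples apart.

The $q$th harmonic of $W$ contributes only frequencies strictly between $(q-1)K$ and $(q+1)K$, and the zeroth harmonic contributes the constant $W_0$. Evaluating the contribution of $q=1$, we get $r(0)=W_0$ and
$$(-1)^kr(k)=-\rho W_0\,\alpha_{K-k}\quad(0<k<K),\qquad\alpha_p=\frac{(1-p/K)_+}{\pi(p-\frac12)}.$$
Thus conjugation by $\operatorname{diag}\{(-1)^p\}$ turns $R$ into $W_0(I-\rho A)$, where $A_{pq}=\alpha_{K-|p-q|}\ge0$.

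The matrix $I-\rho A$ is positive definite. By the Perron–Frobenius theorem, $\rho A$ has spectral radius below one. Its Neumann series shows that $(I-\rho A)^{-1}$ has nonnegative entries. With $\mathbf 1$ the all-ones vector,
$$H(\pi)=\frac\mu{W_0}\sum_{q<K}\nu^qg_q,\qquad\mathbf g=(I-\rho A)^{-1}\mathbf 1.\tag{32}$$

To bound $\mathbf g$ below, we use an eigenvector of the generalized Hilbert matrix (cf. [14]). Let
$$y_q=\frac{\Gamma(q+1-\theta)}{\Gamma(q+1)}\asymp(q+1)^{-\theta}.$$
Its generating function is $\sum_qy_qs^q=\Gamma(1-\theta)(1-s)^{\theta-1}$. Multiplying by $s^{p-\theta}$ and integrating over $(0,1)$ gives
$$\frac\rho\pi\sum_{q\ge0}\frac{y_q}{p+q+1-\theta}=y_p.\tag{33}$$
Since $\theta<\frac12$, we also have, for $0\le p,q<K$,
$$\pi A_{p,K-1-q}\ge\pi\alpha_{p+q+1}\ge\frac1{p+q+1-\theta}-\frac2K.$$
Both $K^{-1}\sum_{q<K}y_q$ and $\sum_{q\ge K}y_q/q$ are at most $CK^{-\theta}$.

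Let $\mathbf y=(y_q)_{q<K}$, and let $\check{\mathbf y}$ be its reversal. The preceding bounds and (33) give the entrywise inequality
$$\rho A\check{\mathbf y}\ge\mathbf y-CK^{-\theta}\mathbf 1.$$
Since $A$ commutes with reversal, the same holds with $\mathbf y$ and $\check{\mathbf y}$ exchanged. Adding the two inequalities yields
$$(I-\rho A)(\mathbf y+\check{\mathbf y})\le CK^{-\theta}\mathbf 1.$$
Applying the nonnegative inverse, we obtain $g_q\ge c\,(K/(q+1))^\theta$. If $\mu K\ge1$, the terms with $q<\ell$ in (32) now give
$$h^2\ge H(\pi)^2\ge c(\mu K)^\beta.\tag{34}$$

### B. The Worst-Case Law

Appendix C shows that this example is extremal up to a constant. Every spectrum in A.2) satisfies
$$h^2\le C(\mu K)^\beta\qquad\text{when }\mu K\ge1.\tag{35}$$
When $\mu K\le1$, (7) gives $\Lambda\asymp(\mu K)^{-1}$ for every input. Theorem 1 therefore yields the second main result.

***Theorem 2 [Worst-Case Performance]:*** *Under A.1)–A.3), every admissible input satisfies*
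$$\boxed{T\le CM\left[(\mu K)^{-1}+(\mu K)^\beta\right]\log^4M.}\tag{36}$$
*Every admissible input with the spectrum (31), which depends on $K$ and $\chi$ but not on $\mu$ or $M$, satisfies*
$$\boxed{T\ge cM\left[(\mu K)^{-1}+(\mu K)^\beta\right].}\tag{37}$$
$\square$

The exponent is positive for every $\chi>1$ and tends to one as $\chi\to\infty$. Table I lists some values.

**TABLE I. SLOWDOWN EXPONENT**

| Dynamic range $\chi$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| $\beta$ | 0.14 | 0.43 | 0.72 | 0.87 |

## VI. COMPARISONS WITHIN THE APA FAMILY

### A. Independence Theory

Suppose that the $U_i$ are replaced by independent copies, as in the independence assumption of [1]. For regular data, $P_i$ lies between $U_i^TU_i/(2\chi)$ and $2U_i^TU_i$. Moreover, $E[U_i^TU_i]=(K/M)R_M$. By Cauchy–Schwarz, irregular data contribute at most $CKM^{-5/2}$ to either expectation.

All eigenvalues of $E[P_i]$ are therefore of order $K/M$, and the energy relation predicts $T\asymp M/(\mu K)$ for every input. By Theorem 1, this prediction is correct up to $L^4$ when $\mu K\le1$. When $\mu K>1$, the true time is at least $c\mu K(1+h^2)$ times the predicted one.

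### B. NLMS and the Choice of Step Size

For $\mu=1/K$, (7) and (29) give $T\le CML^4$ for every input. This includes NLMS with unit step size. No step size in $(0,1]$ achieves less than $cM$, so $\mu=1/K$ is always optimal within a factor $CL^4$. On the input (31), APA with $\mu=1$ takes at least $cK^\beta/L^4$ times as long as either choice.

### C. Partial Rank Algorithm

Consider unregularized PRA with $\mu=1$, with time counted in samples. Its updates use disjoint sets of regressors. Over any stretch $(a,b]$ of at most $2C_1ML$ samples, (10) and (11) give directly
$$\|\tilde{\mathbf w}_a-\tilde{\mathbf w}_b\|^2\le CL\sum_i\|\mathbf e_i\|^2\le CL\,\mathcal D(a,b),$$
where the sum runs over the update times.

Now repeat Section IV-A with $N/K$ a power of two, using dyadic intervals of updates and replacing $(\mathbf u_i,e(i))$ by $(U_i,\mathbf e_i)$. Then (18)–(20) hold with $\Lambda=1$, and $T\le CML^4$. Discarding all but one of every $K$ updates thus removes the slowdown.

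### D. Regularization

R-APA adds $\epsilon I$ to the unscaled Gram matrix. In (21), this replaces $B$ by $B_\epsilon=B+\epsilon(\mu M)^{-1}I$, for which (22) still holds. On regular data, its transition matrix satisfies
$$\|\Phi_n^\epsilon-\Phi_n\|=\frac\epsilon{\mu M}\|Y^TB^{-1}B_\epsilon^{-1}Y\|\le\frac{2\epsilon}M.$$
If $h>1$ and $0\le\epsilon\le M/20$, then (28) gives $\|\Phi_n^\epsilon F\|_F^2\ge0.7\|F\|_F^2$, so $T\ge cMh^2$ remains true. The rank argument in (23) also gives $T\ge cM$. Regularization of this size therefore does not remove the slowdown.

**TABLE II. BOUNDS ON THE WORST-CASE CONVERGENCE TIME UNDER A.1)–A.3)**

| Algorithm | Lower bound | Upper bound |
|---|---|---|
| NLMS, $\mu=1$ | $cM$ | $CML^4$ |
| Unregularized PRA, $\mu=1$ | $cM$ | $CML^4$ |
| APA, $\mu=1/K$ | $cM$ | $CML^4$ |
| APA, $\mu=1$ | $cMK^\beta$ | $CMK^\beta L^4$ |
| R-APA, $\mu=1$, $\epsilon\le M/20$ | $cMK^\beta$ | not studied |

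## VII. CONCLUSIONS

Under A.1)–A.3), we determined the convergence time of APA for each input, up to a factor $\log^4M$, while retaining both the overlap between projections and the shift structure of the regressors. The worst-case law changes direction when $\mu K$ is of order one. Below that point, reuse helps as independence theory predicts. Above it, reuse can cost a power of $\mu K$.

The constants depend on $\chi$, so these results do not conflict with the advantage of APA for a low-order autoregressive input whose dynamic range grows. The statements are asymptotic, and we have not evaluated the filter length at which the slowdown becomes visible. The power of the logarithm and the range $K\le M^{1/8}$ have not been optimized.

## APPENDIX A
## PROOF OF LEMMA 1

We use the Hanson–Wright inequality [15]. For independent, centered variables with a common sub-Gaussian bound,
$$\Pr\{|\xi^TQ\xi-E\xi^TQ\xi|>s\}\le2\exp\left[-c\min\left(s^2/\|Q\|_F^2,\ s/\|Q\|\right)\right].$$
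By truncation, it also applies to a quadratic form in finitely many input samples, viewed as a form in the innovations.

Let $Y$ be an $n\times m$ Toeplitz matrix formed from $N=n+m-1$ consecutive unscaled samples, with $m\le M$ and $n\ge mL$. We claim that
$$\|Y^TY-nR_m\|\le C\sqrt{nmL}\tag{38}$$
with probability at least $1-M^{-12}$.

Let $\hat r(k)$ be the sum of the products $u(t)u(t+k)$ within the segment. For fixed $\omega$, the sum $\sum_{|k|<m}\hat r(k)e^{jk\omega}$ is a quadratic form in the samples. Its matrix has operator norm at most $2m$ and squared Frobenius norm at most $2mN$. Passing to the innovations increases each norm by at most a factor $\chi$.

Apply Hanson–Wright at $8m$ equally spaced frequencies, and use Bernstein's inequality between them. With probability at least $1-M^{-13}$, the sum differs from its mean by at most $C(\sqrt{mNL}+mL)$, uniformly in $\omega$. This also bounds the operator-norm deviation of the Toeplitz matrix $[\hat r(p-q)]_{p,q<m}$ from its mean.

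That matrix is the Gram matrix of the full convolution matrix of the segment, which consists of $Y$ and two triangular end pieces. Each end piece has squared norm at most the maximum squared Fourier transform of $m-1$ samples. The same concentration estimate, applied to those samples, bounds this maximum by $CmL$.

Finally,
$$E\hat r(k)=(n-1)r(k)+(m-|k|)r(k).$$
The second term generates a Toeplitz matrix of norm at most $m\chi$, because its symbol is $m$ times a Fejér mean of $S$. This proves (38).

Apply (38) to $\sqrt M X_J^T$ and to $\sqrt M X_J$, reversing rows and columns if necessary. A union bound over the $O(M^4)$ intervals gives (8) and (9). The bound on $u(t)^2$ follows from the sub-Gaussian tail of $u(t)$ and another union bound. $\square$

## APPENDIX B
## A WEIGHTED DERIVATIVE INEQUALITY

*Lemma 4:* Let $t\ge0$ be a trigonometric polynomial of degree at most $N$, and let $S$ be measurable with $1\le S\le\chi$. Then
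$$|\langle St'\rangle|\le N\cot x_0\,\langle St\rangle.\tag{39}$$

*Proof:* Let $\mathcal T$ be the space of real functions of the form $f(x)=\sum_{k=0}^Nc_ke^{j(2k/N-1)x}$. It is closed under differentiation and reflection. Moreover, $\langle f'^2\rangle\le\langle f^2\rangle$, with equality only for sinusoids of unit frequency. Define
$$\Psi_f(s)=\langle(ff'-sf^2)_+\rangle,\qquad\psi(s)=\frac{1-s\operatorname{arccot}s}{\pi}.$$
For $f=\sqrt2\cos(x+x_1)$, direct integration gives $\Psi_f=\psi$ on $s\ge0$. We will prove
$$\Psi_f(s)\le\psi(s)\langle f^2\rangle\qquad(f\in\mathcal T,\ s\ge0).\tag{40}$$

This implies the lemma. By the Fejér–Riesz theorem, $t(2x/N)=f_1^2+f_2^2$ with $f_1,f_2\in\mathcal T$. Hence $\langle(t'/N-st)_+\rangle\le\psi(s)\langle t\rangle$. Writing $S=1+(S-1)$, we get
$$\langle S(t'/N-st)\rangle\le[(\chi-1)\psi(s)-s]\langle t\rangle.$$
The bracket vanishes at $s=\cot x_0$. Reflection gives the other sign in (39).

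To prove (40), let $b$ be the supremum of $\Psi_f(s)/\psi(s)$ over $\langle f^2\rangle=1$ and $s\ge0$. Suppose that $b>1$.

*Step 1: The supremum is attained.* Let $b_0$ be the maximum ratio at $s=0$. On an interval between consecutive zeros of $f'$, let $m=\max|f'|$. For $s>0$, the substitution $y=|f|$ on the part where $ff'>0$ gives
$$\int(ff'-sf^2)_+\le\int_0^\infty\Big(y-\frac{sy^2}m\Big)_+dy=\frac{m^2}{6s^2}\le\frac1{3s^2}\int(f'f'')_+.$$
Summing over these intervals yields $\Psi_f(s)\le\Psi_{f'}(0)/(3s^2)\le b_0/(3\pi s^2)$. Since $\psi(s)\sim1/(3\pi s^2)$, the ratio is at most $b_0+o(1)$ as $s\to\infty$, uniformly in $f$. By compactness, $b$ is finite and is attained at some pair $(f,s)$.

*Step 2: The maximizing $s$ is positive.* With $\check f(x)=f(-x)$, we have $\Psi_f(-\delta)=\delta+\Psi_{\check f}(\delta)$. If $s=0$, convexity of $\Psi_f$ would give $2b\psi(0)\le\delta+2b\psi(\delta)$ for all $\delta>0$. Since $\psi'(0)=-\frac12$, this contradicts $b>1$.

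*Step 3: Optimality in $s$.* Put $\varphi=f'/f$, and define
$$\Omega=\{f\ne0,\ \varphi>s\},\qquad\mathcal Z=\{f\ne0,\ \varphi=s\}.$$
The set $\mathcal Z$ is finite in each period. Write $\sum^*$ for summation over it, divided by the period length.

The function $b\psi$ touches $\Psi_f$ from above at $s$. Therefore $b\psi'(s)=\Psi_f'(s)=-\langle1_\Omega f^2\rangle$, and
$$k:=\langle1_\Omega ff'\rangle=b(\psi-s\psi')=\frac b{\pi(1+s^2)}.\tag{41}$$
The second difference of $\Psi_f$ at $s$, with increment $\delta$, equals $\langle f^2(\delta-|\varphi-s|)_+\rangle$. Divide it by $\delta^2$, rescale near each point of $\mathcal Z$, and apply Fatou's lemma. This gives
$${\sum}^*\frac{f^2}{|\varphi'|}\le b\psi''(s)=\frac{2b}{\pi(1+s^2)^2}.\tag{42}$$
In particular, $\varphi'\ne0$ on $\mathcal Z$.

The boundary of $\Omega$ consists of $\mathcal Z$ and zeros of $f$. With $\varepsilon=-\operatorname{sgn}\varphi'$, we thus have $\langle1_\Omega g'\rangle=\sum^*\varepsilon g$ for every smooth periodic $g$ that vanishes at the zeros of $f$. Take in turn $g=f^2$, $g=ff'$, and $g=ff''=f^2(\varphi'+\varphi^2)$. With $D=\langle1_\Omega f'^2\rangle$, we obtain
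$${\sum}^*\varepsilon f^2=2k,\qquad\langle1_\Omega ff''\rangle=2sk-D,\qquad\langle1_\Omega(ff'')'\rangle=2s^2k-{\sum}^*f^2|\varphi'|.\tag{43}$$

*Step 4: Optimality in $f$.* With $\Omega$ held fixed, the quadratic form
$$g\mapsto b\psi(s)\langle g^2\rangle-\langle1_\Omega(gg'-sg^2)\rangle$$
is nonnegative on $\mathcal T$ and vanishes at $f$. Its derivative at $f$ in the direction $f''$ is therefore zero. By (43), this reads
$${\sum}^*f^2|\varphi'|=2b\psi(s)\langle f'^2\rangle-2s^2k+2sD.$$
Also,
$$2\int_s^\infty\Psi_f=\langle1_\Omega(f'-sf)^2\rangle=D-sk-sb\psi(s).$$
Eliminate $D$, and use $\Psi_f\le b\psi$ together with the elementary identity
$$2(1+s^2)\psi(s)+4s\int_s^\infty\psi=\frac2\pi.$$
The result is
$${\sum}^*f^2|\varphi'|\le\frac{2b}\pi-2b\psi(s)\left(1-\langle f'^2\rangle\right).\tag{44}$$

On the other hand, (43) and Cauchy–Schwarz give
$$4k^2\le\Big({\sum}^*f^2|\varphi'|\Big)\Big({\sum}^*f^2/|\varphi'|\Big).$$
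By (41) and (42), the first factor is at least $2b/\pi$. Then (44) forces $\langle f'^2\rangle=1$. Hence $f$ is a sinusoid of unit frequency and $b=1$, a contradiction. $\square$

## APPENDIX C
## PROOF OF (35)

By (7), we may assume $\mu K>4$. For $|a|<1$, let
$$\mathcal P_a[g]=\left\langle g\,\frac{1-|a|^2}{|1-\bar az|^2}\right\rangle,\qquad z=e^{j\omega},$$
denote the Poisson average.

*Step 1: Reduction to a real function.* Fix $z_0=e^{j\omega_0}$, put $\zeta=\nu z_0$, and define
$$k(z)=\sum_{p,q}z^p(R^{-1})_{pq}\bar\zeta^{\,q},\qquad Q(z)=(1-\bar\zeta z)k(z).$$
Then $Q(z_0)=H(\omega_0)$. We have $\langle Sz^p\bar k\rangle=\zeta^p$ for $0\le p<K$, and so $\langle Sz^p\bar Q\rangle=0$ for $0<p<K$. Moreover, $R\succeq I$ gives
$$\mathcal P_\zeta[S|Q|^2]=(1-\nu^2)k(\zeta)\le1.$$

Let $f$ be the real or the imaginary part of $e^{-jK\omega/2}Q$. Its frequencies lie in $\{-K/2,-K/2+1,\dots,K/2\}$, whereas $Sf$ has no frequency strictly between $\pm K/2$. It suffices to prove, for nonzero $f$, that
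$$f(\omega_0)^2\le C(\mu K)^\beta\,\mathcal P_\zeta[Sf^2].\tag{45}$$

Write $f=e^{-jK\omega/2}P(z)$ and $Sf=\operatorname{Re}(e^{jK\omega/2}G(z))$. Here $P$ is a polynomial of degree at most $K$, and $G$ is analytic in the unit disk with square-summable coefficients. The analytic function $\Xi=PG$ satisfies
$$\operatorname{Re}\Xi(a)=\mathcal P_a[Sf^2]>0,\qquad\mathcal P_a[S(f^2)']=K\operatorname{Im}\Xi(a)-2\operatorname{Im}[aP'(a)G(a)].\tag{46}$$
Both identities follow by taking Poisson averages of the corresponding boundary identities.

*Step 2: A bound on the argument of $\Xi$.* Put $d=1-|a|$, and assume $Kd\ge1$. Composing $P$ with a disk automorphism that sends $0$ to $a$ gives
$$(1-|a|^2)^2|P'(a)|^2\le\mathcal P_a[|P|^2]\le\operatorname{Re}\Xi(a).$$
On the circle, $|G|^2=2(Sf)^2-\operatorname{Re}(z^KG^2)$. Since $|G(a)|^2\le\mathcal P_a[|G|^2]$, we also have
$$(1-|a|^K)|G(a)|^2\le2\chi\operatorname{Re}\Xi(a).$$
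As $|a|^K\le e^{-1}$, it follows that
$$|P'(a)G(a)|\le Cd^{-1}\operatorname{Re}\Xi(a).\tag{47}$$

To localize Lemma 4, set $N=\lceil\sqrt{K/d}\,\rceil$ and
$$q=(1-|a|^2)\Big|\sum_{i<N}(\bar az)^i\Big|^2,\qquad\tilde S=S\,|1-(\bar az)^N|^{-2}.$$
Then $\langle\tilde Sqg\rangle=\mathcal P_a[Sg]$ for every $g$. Since $|a|^N\le e^{-Nd}\le e^{-\sqrt{Kd}}$, we have $|q'|\le Cq/d$, and the dynamic range of $\tilde S$ is at most $\chi(1+C(Kd)^{-1/2})$.

Apply Lemma 4 to $f^2q$, which has degree at most $K+N$, with the weight $\tilde S$ suitably rescaled. Because $\cot x_0$ is a smooth function of $\chi>1$, we obtain
$$|\mathcal P_a[S(f^2)']|\le K\left[\cot x_0+C(Kd)^{-1/2}\right]\mathcal P_a[Sf^2].$$
Together with (46) and (47), this gives
$$|\Xi(a)|\le C\operatorname{Re}\Xi(a),\qquad|\arg\Xi(a)|\le\frac{\pi\beta}2+C(Kd)^{-1/2}.\tag{48}$$

*Step 3: Radial growth.* Suppose that $Kd\ge4$, and put $r=1-\sqrt{d/K}$. By (48), $\log\Xi$ maps the disk of radius $r$ into a horizontal strip of half-width
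$$\delta=\pi\beta/2+C(Kd)^{-1/4}.$$
The Schwarz–Pick inequality for this strip yields
$$\left|\frac{\Xi'(a)}{\Xi(a)}\right|\le\frac{4\delta}\pi\,\frac r{r^2-|a|^2}\le\frac\beta d+\frac C{d\,(Kd)^{1/4}}+C.$$
Integrate along the radius through $z_0$, over $4/K\le d\le\mu$. The last two terms have bounded integrals. With $a_1=(1-4/K)z_0$, we conclude from (48) that
$$\mathcal P_{a_1}[|P|^2]\le|\Xi(a_1)|\le C(\mu K)^\beta|\Xi(\zeta)|\le C(\mu K)^\beta\mathcal P_\zeta[Sf^2].\tag{49}$$

Finally, the polynomial $P_1=P\sum_{i<K}(\bar a_1z)^i$ has degree below $2K$. Therefore
$$cK^2|P(z_0)|^2\le|P_1(z_0)|^2\le2K\langle|P_1|^2\rangle\le CK^2\,\mathcal P_{a_1}[|P|^2].$$
Combining this with (49) proves (45), and hence (35). $\square$

## REFERENCES

[1] H.-C. Shin and A. H. Sayed, "Mean-square performance of a family of affine projection algorithms," *IEEE Trans. Signal Processing*, vol. 52, pp. 90–102, 2004.

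[2] K. Ozeki and T. Umeda, "An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties," *Electron. Commun. Jpn.*, vol. 67-A, no. 5, pp. 19–27, 1984.

[3] S. G. Kratzer and D. R. Morgan, "The partial-rank algorithm for adaptive beamforming," *Proc. SPIE*, vol. 564, pp. 9–14, 1985.

[4] S. L. Gay and S. Tavathia, "The fast affine projection algorithm," in *Proc. ICASSP*, 1995, pp. 3023–3026.

[5] S. G. Sankaran and A. A. Beex, "Convergence behavior of affine projection algorithms," *IEEE Trans. Signal Processing*, vol. 48, pp. 1086–1096, 2000.

[6] M. Rupp, "A family of adaptive filter algorithms with decorrelating properties," *IEEE Trans. Signal Processing*, vol. 46, pp. 771–775, 1998.

[7] S. J. M. de Almeida, J. C. M. Bermudez, N. J. Bershad, and M. H. Costa, "A statistical analysis of the affine projection algorithm for unity step size and autoregressive inputs," *IEEE Trans. Circuits Syst. I*, vol. 52, pp. 1394–1405, 2005.

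[8] H. J. Butterweck, "A wave theory of long adaptive filters," *IEEE Trans. Circuits Syst. I*, vol. 48, pp. 739–747, 2001.

[9] P. Oswald and W. Zhou, "Convergence analysis for Kaczmarz-type methods in a Hilbert space framework," *Linear Algebra Appl.*, vol. 478, pp. 131–161, 2015.

[10] T. Elfving, "Block-iterative methods for consistent and inconsistent linear equations," *Numer. Math.*, vol. 35, pp. 1–12, 1980.

[11] A. Aptekarev, S. Denisov, and D. Tulyakov, "On a problem by Steklov," *J. Amer. Math. Soc.*, vol. 29, 2016; arXiv:1402.1145.

[12] S. Denisov, "The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$," arXiv:1611.00267, 2016.

[13] M. Alexis, A. Aptekarev, and S. Denisov, "Continuity of weighted operators, Muckenhoupt $A_p$ weights, and Steklov problem for orthogonal polynomials," arXiv:1912.09377, 2019.

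[14] M. Rosenblum, "On the Hilbert matrix, I," *Proc. Amer. Math. Soc.*, vol. 9, pp. 137–140, 1958.

[15] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, no. 82, 2013.
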